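# Short Proofs of the One-Period Convex Hulls for Operation and Investment of Storage Including Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mixed-Integer Programming (MIP) models of storage use a binary variable to choose between charging and discharging. Elgersma et al. gave one-period convex hull formulations for such models, derived by disjunctive programming, Fourier–Motzkin elimination, and removal of redundant constraints. We give a proof that needs none of these steps. We keep each continuous variable at a fixed relative position between its bounds and move the relaxed binary variable to 0 and to 1. This traces a line segment whose endpoints are mixed-integer solutions. For storage operation, one inequality shows that the segment is feasible. The same argument covers reserves, under fewer assumptions, and investments. The investment formulation as printed is exact when no storage capacity is initially installed, but not in general. We correct two of its inequalities and prove the corrected result for any initial capacity.

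**Index Terms**—Energy storage, mixed-integer programming, convex hull, tight formulation, reserves, investments.

## Nomenclature

We use the symbols of [1] without time indices, and a few abbreviations.

*Parameters (all nonnegative):*

| Symbol | Meaning |
|---|---|
| $\underline E,\overline E$ | Limits on the state of charge |
| $\overline P^{C},\overline P^{D}$ | Limits on charging and discharging power |
| $R^+,R^-$ | Limits on up and down reserves |
| $\overline P_0^{C},\overline P_0^{D},\overline E_0$ | Existing charge, discharge, and storage capacity |
| $C,D,E$ | Limits on the corresponding investments |
| $\theta$ | Lowest state of charge as a fraction of capacity, $\theta<1$ |
| $\eta^C,\eta^D,\Delta$ | Efficiencies and period length, all positive |
| $\gamma,\kappa$ | $\gamma=\eta^C\Delta$ and $\kappa=\Delta/\eta^D$ |

*Variables:*

| Symbol | Meaning |
|---|---|
| $\delta$ | Mode: 1 for charging, 0 for discharging |
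| $p^C,p^D$ | Charging and discharging power |
| $e$ | State of charge at the start of the period |
| $e'$ | State of charge at its end, $e'=e+\gamma p^C-\kappa p^D$ |
| $r^{C\pm},r^{D\pm}$ | Up and down reserves in each mode |
| $u,v$ | $u=p^C+r^{C-}$ and $v=p^D+r^{D+}$ |
| $\bar c,\bar d,\bar e$ | Added charge, discharge, and storage capacity |

## I. Introduction

### A. Motivation

Large energy system models often replace the MIP model of a storage unit by its Linear Programming (LP) relaxation. The best possible relaxation is the convex hull of the MIP solutions. Elgersma et al. [1] present this hull for one period of storage operation, together with extensions to reserves and investments.

Their derivation generates many candidate constraints, and each must be kept or shown to be redundant. The work has to be repeated for every variant of the model. A proof that can be checked in a few lines makes the formulations easier to verify and to adapt.

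### B. Background & Literature Review

Pozo [2] described the one-period hull for storage operation without the binary variable, and [1] credits Yu et al. [3] with the same findings. Baldick et al. [4] developed valid inequalities for devices with disjoint operating modes. Morales [5] has since found families of facets for several periods.

The formulations in [1] retain the binary variable. For storage operation, the proof duplicates the variables and applies a theorem of Balas [6] to obtain a lifted system of nine constraints. It projects this system by Fourier–Motzkin elimination, and then shows that two of the four resulting inequalities are redundant. For reserves and investments, [1] describes the same method and refers to an online companion for the calculations.

Our argument is built from familiar ideas. The closest is that adding a variable between two linear bounds that never cross preserves integrality. Gentile et al. [7] use a lemma of this kind for unit commitment, as do Elgersma et al. [8, Lemma III.1]. Polytopes built from such nested bounds are related to the deformed products of Amenta and Ziegler [9]. Rescaling the variables of each mode by its weight is the idea underlying [6]. Morales [10, Proposition 1] uses it to split a point into a charging and a discharging point, for a tracking model without a state of charge. We are not aware of an earlier direct proof of the hulls in [1] along these lines. None of the results just mentioned is assumed below.

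### C. Contributions

1) We prove the main theorem of [1], the hull for storage operation, from one parametrization and one inequality (Appendix A). The proof has no lifted formulation, projection, or enumeration of vertices.
2) We obtain the hull with reserves by the same argument, without the upper bounds that [1] assumes on $R^+$ and $R^-$.
3) We obtain the hull with investments. It agrees with the formulation in [1] when $\overline E_0=0$, and we show that a correction is needed in general.

All statements about [1] refer to its arXiv text. We have not examined the journal version or the online companion.

## II. Background: Common Storage Models

This section restates the three basic models of [1] for one period. As in [1, Appendix A], the initial state $e$ is a variable subject to the storage limits. In every MIP model $\delta\in\{0,1\}$, and in its LP relaxation $0\le\delta\le1$.

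The final state $e'$ and the total reserves $r^\pm=r^{C\pm}+r^{D\pm}$ are linear functions of the other variables. Keeping them as coordinates would therefore not affect any convex hull statement. We omit $e,e'\ge0$, which every model below implies.

### A. Modeling Storage Operation

The first model keeps both states of charge within their limits and permits only one mode.

**BO-MIP model:**

$$\underline E\le e\le\overline E,\qquad \underline E\le e'\le\overline E,\tag{1a}$$

$$0\le p^C\le\overline P^C\delta,\qquad 0\le p^D\le\overline P^D(1-\delta).\tag{1b}$$

### B. Modeling Storage Operation Including Reserves

The second model also leaves room for the reserves to be activated. Here $L=\underline E$ and $U=\overline E$.

**BOR-MIP model:**

$$L\le e\le U,\tag{2a}$$

$$L+\gamma r^{C+}+\kappa r^{D+}\le e'\le U-\gamma r^{C-}-\kappa r^{D-},\tag{2b}$$

$$0\le r^{C+}\le p^C,\qquad 0\le r^{D-}\le p^D,\qquad r^{C-},r^{D+}\ge0,\tag{2c}$$

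$$u\le\overline P^C\delta,\qquad v\le\overline P^D(1-\delta),\tag{2d}$$

$$r^{C\pm}+r^{D\pm}\le R^\pm.\tag{2e}$$

### C. Modeling Storage Investment Including Reserves

In the third model the capacities are decisions. In all investment models, $L=\theta(\overline E_0+\bar e)$ and $U=\overline E_0+\bar e$.

**BIR-MIP model:** (2a)–(2c) and

$$u\le(\overline P_0^C+C)\delta,\qquad v\le(\overline P_0^D+D)(1-\delta),\tag{3a}$$

$$u\le\overline P_0^C+\bar c,\qquad v\le\overline P_0^D+\bar d,\tag{3b}$$

$$0\le\bar c\le C,\qquad 0\le\bar d\le D,\qquad 0\le\bar e\le E.\tag{3c}$$

## III. Tight Storage Models

We first explain the method and then state the three results. Their complete proofs are in the Appendix.

### A. Method: Moving the Mode Variable

Let $S$ be the solution set of a basic MIP model, and let $Q$ be the feasible set of the proposed LP. Each proof has two steps.

1) The points of $Q$ with $\delta\in\{0,1\}$ are exactly the points of $S$.
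2) Every point of $Q$ with $0<\delta<1$ lies on an affine path $z:[0,1]\to Q$ whose parameter is the coordinate $\delta$.

Since $Q$ is convex, Step 1 gives $\operatorname{conv}(S)\subseteq Q$. The path in Step 2 satisfies

$$z(\delta)=\delta\,z(1)+(1-\delta)\,z(0),$$

and its endpoints lie in $S$ by Step 1. Hence $Q=\operatorname{conv}(S)$.

To construct the path, we write a variable $w\in[\ell,h]$ as $w=(1-\lambda)\ell+\lambda h$ and call $\lambda\in[0,1]$ its *relative position*. If $\ell=h$, any $\lambda$ will do. Suppose the bounds now move affinely with $\delta$ and keep satisfying $\ell\le h$. With $\lambda$ held fixed, $w$ also moves affinely and stays between them.

As in [1], we assume that one period at full power fits in the usable storage capacity. For the operation models this means

$$\gamma\overline P^C,\ \kappa\overline P^D\ \le\ \overline E-\underline E,\tag{4}$$

and for the investment models it means

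$$\gamma(\overline P_0^C+C),\ \kappa(\overline P_0^D+D)\ \le\ (1-\theta)(\overline E_0+E).\tag{5}$$

In [1], the first bound of (5) is written with a symbol $\phi$ that occurs in none of the models. We read it as $\theta$.

### B. Tight Formulation of Storage Operation

The following formulation is that of [1].

**TO-LP model:** (1b) and

$$\underline E+\kappa p^D\le e\le\overline E-\gamma p^C.\tag{6}$$

**Theorem 1** ([1, Theorem 1]). *Under (4), the feasible set of TO-LP is the convex hull of the solutions of BO-MIP.*

*Proof:* See Appendix A.

Assumption (4) is used only once, to show that the two bounds in (6) never cross.

### C. Tight Formulation of Storage Including Reserves

This formulation is also that of [1].

**TOR-LP model:** (2c), (2d), and

$$L+\kappa v\le e\le U-\gamma u,\tag{7a}$$

$$r^{C\pm}\le R^\pm\delta,\qquad r^{D\pm}\le R^\pm(1-\delta).\tag{7b}$$

**Theorem 2** ([1, Theorem 2]). *Under (4), and for arbitrary $R^+,R^-\ge0$, the feasible set of TOR-LP is the convex hull of the solutions of BOR-MIP.*

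*Proof:* See Appendix B.

The further requirements $\gamma R^-,\kappa R^+\le\overline E-\underline E$ of [1] are thus unnecessary.

### D. Tight Formulation of Storage Investment Including Reserves

We mark the next formulation with a star, because it differs from that of [1] in two inequalities.

**TIR\*-LP model:** (2c), (3a), (3c), (7a), and

$$u\le\overline P_0^C\delta+\bar c,\qquad v\le\overline P_0^D(1-\delta)+\bar d,\tag{8a}$$

$$\gamma u\le(1-\theta)(\overline E_0\delta+\bar e),\qquad \kappa v\le(1-\theta)\big(\overline E_0(1-\delta)+\bar e\big).\tag{8b}$$

**Theorem 3.** *Under (5), the feasible set of* TIR\*-LP *is the convex hull of the solutions of BIR-MIP.*

*Proof:* See Appendix C.

In place of (8b), the TIR-LP model of [1] has

$$\gamma p^C\le(1-\theta)(\overline E_0\delta+\bar e),\qquad \kappa p^D\le(1-\theta)(\overline E_0\delta+\bar e).\tag{9}$$

These inequalities lack the reserve terms, and the second has $\delta$ where (8b) has $1-\delta$.

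**Proposition 4.** *Assume (5).*

*(a) If $\overline E_0=0$, the two formulations have the same feasible set, so [1, Theorem 3] holds as printed.*

*(b) If $\overline E_0>0$ and $\overline P_0^D+D>0$, then (9) excludes a solution of BIR-MIP, so the printed statement fails.*

*Proof:* See Appendix D.

The investment case study of [1] has $\overline E_0=0$, so the correction does not affect it.

## IV. Illustrative Examples

### A. Decomposing a Fractional Operating Point

Take the unit of [1, Example 1], with $\underline E=5$, $\overline E=50$, $\overline P^C=\overline P^D=10$, $\gamma=0.5$, and $\kappa=2$. The point $(e,p^C,p^D,\delta)=(46,8,2,0.8)$ is feasible for TO-LP, and $e$, $p^C$, and $p^D$ are all at their upper bounds. Keeping them there while $\delta$ moves to 1 and to 0 gives

$$(46,8,2,0.8)=0.8\,(45,10,0,1)+0.2\,(50,0,10,0).$$

Both points on the right solve BO-MIP. Holding $e$ itself at 46 would overfill the unit in the charging solution, which is why we fix its relative position instead.

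### B. Reserve Terms in the Investment Model

Changing $\delta$ to $1-\delta$ in the second inequality of (9) is not enough to obtain the hull. Let $\gamma=\kappa=1$, $\theta=0$, $\overline E_0=E=1$, $\overline P_0^C=\overline P_0^D=2$, and $C=D=0$, so that (5) holds. Take $\delta=\frac12$ and $r^{C-}=1$. Set the state of charge, both powers, the other three reserves, and all investments to zero.

This point is feasible for TIR-LP, with or without that change. However, the first inequality of (8b) would require $1\le\frac12$. By Theorem 3, the point lies outside the hull.

## V. Conclusions

The one-period storage formulations are tight because each fractional point can be moved along a straight line to a charging solution and to a discharging solution. The essential check is that the bounds on the variables never cross along this line. This gives short proofs for operation, reserves, and investments, and it identifies the correct inequalities when storage capacity is already installed.

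The argument is specific to one period. Over a longer horizon, each intermediate state of charge is shared by two periods, so the paths for different periods cannot be chosen independently.

## Appendix

### A. Proof of the Convex Hull for Storage Operation

*Step 1.* If $\delta\in\{0,1\}$, then (1b) forces $p^C=0$ or $p^D=0$. Hence $\min\{e,e'\}=e-\kappa p^D$ and $\max\{e,e'\}=e+\gamma p^C$, so (1a) is equivalent to (6).

*Step 2.* By (1b) and (6), any point of TO-LP can be written as

$$p^C=\alpha\overline P^C\delta,\qquad p^D=\beta\overline P^D(1-\delta),\qquad e=(1-\lambda)(\underline E+\kappa p^D)+\lambda(\overline E-\gamma p^C),$$

with $\alpha,\beta,\lambda\in[0,1]$. Fix $\alpha,\beta,\lambda$ and let $\delta$ run through $[0,1]$. The resulting path $z(\delta)$ is affine and satisfies (1b). It also satisfies (6), because by (4) the two bounds on $e$ never cross:

$$\gamma p^C+\kappa p^D\le(\overline E-\underline E)\delta+(\overline E-\underline E)(1-\delta)=\overline E-\underline E.\tag{10}$$

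The given point is therefore a convex combination of $z(0)$ and $z(1)$, which solve BO-MIP by Step 1. Conversely, the feasible set of TO-LP is convex and contains every solution of BO-MIP, again by Step 1. ∎

### B. Proof of the Convex Hull Including Reserves

We follow the two steps of Section III-A. Write $x=(p^C,r^{C+},r^{C-})$ and $y=(p^D,r^{D+},r^{D-})$.

*Step 1.* Constraints (2c) and (2d), which both models contain, force $y=0$ if $\delta=1$ and $x=0$ if $\delta=0$. In either case (2e) is equivalent to (7b). After substituting $e'$, constraint (2b) reads

$$L\le e-\kappa v+\gamma(p^C-r^{C+}),\qquad e+\gamma u-\kappa(p^D-r^{D-})\le U,$$

and both expressions in parentheses are nonnegative by (2c).

- If $y=0$, the first inequality follows from $L\le e$, so (2a) and (2b) together say $L\le e\le U-\gamma u$.
- If $x=0$, the second follows from $e\le U$, so they say $L+\kappa v\le e\le U$.

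In both cases this is (7a).

*Step 2.* Take a point of TOR-LP with $0<\delta<1$, and define $\hat x,\hat y$ by

$$x=\delta\hat x,\qquad y=(1-\delta)\hat y.\tag{11}$$

Fix $\hat x,\hat y$ and let $\delta$ run through $[0,1]$. This multiplies each of the vectors $(x,\delta)$ and $(y,1-\delta)$ by a nonnegative factor. Every inequality in (2c), (2d), and (7b) is linear and homogeneous in one of these vectors, so it remains satisfied.

The bounds on $e$ in (7a) are affine in $\delta$. They never cross, since (2d) and (4) give (10) with $u,v$ in place of $p^C,p^D$. Fixing the relative position of $e$ completes the path. ∎

### C. Proof of the Convex Hull Including Investments

Write $[s]_+=\max\{s,0\}$, and put

$$f=\frac{\gamma u}{1-\theta}-\overline E_0\delta,\qquad g=\frac{\kappa v}{1-\theta}-\overline E_0(1-\delta).$$

Then (8b) says that $\bar e\ge f$ and $\bar e\ge g$. The upper bound in (7a) minus its lower bound equals

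$$(1-\theta)(\bar e-f-g),\tag{12}$$

so (7a) implies $\bar e\ge f+g$.

*Step 1.* Let $\delta\in\{0,1\}$. Both models contain (2c), (3a), and (3c), and the first two force the variables of the idle mode to zero. As in Appendix B, (2a) and (2b) are then equivalent to (7a). Constraints (3b) and (8a) coincide for the active mode, and both hold for the idle mode. Finally, one of $f,g$ is zero, so (8b) follows from $\bar e\ge0$ and $\bar e\ge f+g$.

*Step 2.* We have $\max\{0,f,g,f+g\}=[f]_++[g]_+$. Given (7a), constraints (3c), (8a), and (8b) are therefore equivalent to

$$[u-\overline P_0^C\delta]_+\le\bar c\le C,\qquad [v-\overline P_0^D(1-\delta)]_+\le\bar d\le D,\qquad [f]_++[g]_+\le\bar e\le E.\tag{13}$$

Take a feasible point with $0<\delta<1$ and move $x,y$ as in (11). This preserves (2c) and (3a) by homogeneity. Each of the four bracketed expressions in (13) is now a constant multiple of $\delta$ or of $1-\delta$, and hence so is its positive part. By (3a) and (5), these positive parts are at most $C\delta$, $D(1-\delta)$, $E\delta$, and $E(1-\delta)$, respectively.

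The bounds in (13) are thus affine in $\delta$ and never cross. Fix the relative positions of $\bar c,\bar d,\bar e$. The bounds in (7a) are then affine as well, and they never cross, by (12) and $\bar e\ge[f]_++[g]_+$. Fixing the relative position of $e$ completes the path. ∎

### D. Comparison With the Printed Investment Formulation

(a) If $\overline E_0=0$, then (7a) gives $\gamma u+\kappa v\le(1-\theta)\bar e$. Since $0\le p^C\le u$ and $0\le p^D\le v$, this implies both (8b) and (9). The two formulations have all other constraints in common.

(b) Take $\delta=0$, $e=\overline E_0$, $\bar d=D$, and

$$p^D=\min\{\overline P_0^D+D,\ (1-\theta)\overline E_0/\kappa\}>0.$$

Set $p^C$, $\bar c$, $\bar e$, and all reserves to zero. The power limits hold and $\theta\overline E_0\le e'\le e=\overline E_0$, so this point solves BIR-MIP. The second inequality of (9) requires $\kappa p^D\le0$ and excludes it. ∎

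## References

[1] M. B. Elgersma, G. Morales-España, K. I. Aardal, N. Helistö, J. Kiviluoma, and M. M. de Weerdt, "Tight MIP formulations for optimal operation and investment of storage including reserves," arXiv:2411.17484. Journal version: *IEEE Trans. Power Syst.*, vol. 41, no. 4, pp. 2428–2440, 2026.

[2] D. Pozo, "Convex hull formulations for linear modeling of energy storage systems," *IEEE Trans. Power Syst.*, vol. 38, no. 6, pp. 5934–5936, 2023.

[3] Y. Yu et al., "Tight power and energy coupling constraints of energy storage resources for unit commitment," *IET Renew. Power Gener.*, 2023.

[4] R. Baldick, Y. Chen, and B. Huang, "Optimization formulations for storage devices with disjoint operating modes," *Oper. Res.*, vol. 71, no. 6, pp. 1978–1996, 2023.

[5] J. M. Morales, "The polyhedral structure of energy storage operations: Convex hull and valid inequalities," arXiv:2506.21470.

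[6] E. Balas, "Disjunctive programming and a hierarchy of relaxations for discrete optimization problems," *SIAM J. Algebraic Discrete Methods*, vol. 6, no. 3, pp. 466–486, 1985.

[7] C. Gentile, G. Morales-España, and A. Ramos, "A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints," *EURO J. Comput. Optim.*, vol. 5, no. 1, pp. 177–201, 2017.

[8] M. B. Elgersma, K. I. Aardal, M. M. de Weerdt, and G. Morales-España, "Tight formulations for unit commitment with different levels of details – Part I: Models and theoretical insights," arXiv:2607.07421, 2026.

[9] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," in *Advances in Discrete and Computational Geometry*, Contemp. Math., vol. 223, Amer. Math. Soc., 1999, pp. 57–90.

[10] J. M. Morales, "Second-order cone valid inequalities for set-point tracking with energy storage," arXiv:2611.21526, 2026.
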